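# THE MINIMAX EXPONENT OF RANDOM DESIGN REGRESSION WITH GENERAL ERRORS AND WEAKLY DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonparametric regression in which both the design and the errors are weakly dependent. The errors have two moments but no prescribed shape: they may be discrete, singular, multimodal or generated by nonlinear dynamics. We show that the minimax rate is governed by one exponent $\gamma\in[0,2]$, which measures how the entropy rate of the errors reacts to a small white noise. Over a Hölder ball of smoothness $s$, the minimax mean integrated squared error is $n^{-2s/(\gamma s+1)+o(1)}$, and a wavelet estimator attains it without knowing $s$. The upper bound requires a nondegenerate design and knowledge of the error law. We prove that neither requirement can be dropped.

*Mathematics Subject Classification*: 62G08, 62G20, 62M10, 94A17.

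## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ and $(\xi_i)_{i\in\mathbb Z}$ be two independent, strictly stationary processes, with $X_i\in[0,1]$, $\mathbb E\xi_1=0$ and $\mathbb E\xi_1^2<\infty$. We observe $(X_i,Y_i)_{1\le i\le n}$, where
$$Y_i=f(X_i)+\xi_i. \tag{1}$$
The quality of an estimator is measured by the mean integrated squared error (MISE)
$$\mathbf R(\widehat f,f)=\mathbb E\int_0^1(\widehat f-f)^2 .$$
We take $f$ *centred*, meaning $\mathbb Ef(X_1)=0$. An unknown intercept is a separate one-dimensional problem, whose risk may exceed that of the rest of $f$.

For exponentially strongly mixing data, Chesneau [4] obtained the bound $(\ln n_\theta/n_\theta)^{2s/(2s+1)}$, where $n_\theta=n^{\theta/(\theta+1)}$ and $\theta$ describes the mixing rate. Such a bound is common to all error laws. It leaves open the best possible rate for a given error process.

Known answers are of two kinds. For dependent data, the classical rate $n^{-2s/(2s+1)}$ has been recovered, sometimes up to logarithms or apart from the intercept, under mixing [1] and under long memory [11, 18]; see also [2]. Prewhitening reduces the asymptotic variance [17]. For independent errors with an irregular density, the exponent itself changes: a density behaving like $x^{\alpha-1}$ at an endpoint, $0<\alpha<2$, gives $n^{-2s/(\alpha s+1)}$ [10]. The first group of results relies on covariances and the second on independence. Neither identifies the rate for a general dependent error law.

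Let $h(\varepsilon)$ be the entropy rate of $(\xi_i+\varepsilon Z_i)$, where $Z$ is standard Gaussian white noise, and suppose that $h(2\varepsilon)-h(\varepsilon)=\varepsilon^{\gamma+o(1)}$ as $\varepsilon\to0$. Under the assumptions of Section 2, we prove that
$$\inf_{\widehat f}\ \sup_{f\in\mathcal B^s(H)}\mathbf R(\widehat f,f)=n^{-2s/(\gamma s+1)+o(1)},$$
where $\mathcal B^s(H)$ is a ball of centred Hölder functions. The range runs from the classical rate ($\gamma=2$) to the rate of noiseless interpolation ($\gamma=0$). For instance, first differences of independent Gamma variables of shape $\alpha<2$ have $\gamma=2\alpha/(\alpha+2)$. They allow a faster rate than either their innovations or the Gaussian process with the same covariance.

The proof rests on two tools. The first is an entropy inequality: if a perturbation of a mixing process is hard to detect from $k$ consecutive values, it raises the entropy rate by little more than $1/k$. This serves for both the upper and the lower bound. The second is a linearization of a normalized score on blocks whose length is a power of $n$. It needs neither a density for the errors nor any convexity of their law.

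Several ideas are borrowed. Adding noise before estimating a location parameter is studied in [8], and the response of information rates to weak noise in [14]. We also use mutual information lower bounds [19], the nested neighbourhoods of Stein's method [3], wavelet–vaguelette inversion [7] and medians of means [12].

Section 2 states the assumptions and Section 3 the function classes. Section 4 constructs the estimator. Section 5 gives the results and Section 6 their proofs.

## 2. Assumptions on the model

Throughout, $Z$ and $Z'$ are standard Gaussian white noises, independent of each other and of the data. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm, $\mathsf h$ for differential entropy, and $V_1^k=(V_1,\dots,V_k)$.

- **Mixing.** For each of $X$ and $\xi$, consider the total variation distance between the joint law of the past up to time $0$ and the future from time $l$, and the product of their laws. Let $\beta_l$ be the larger of the two distances. We assume that $\beta_l=O(l^{-A})$ for every $A>0$. This absolute regularity coefficient dominates the strong mixing coefficient used in [4], but it may decay more slowly than is required there.

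- **Design density.** $X_1$ has a density $g$ bounded away from $0$ and $\infty$.

- **Error exponent.** Set
$$h_k(\varepsilon)=\mathsf h(\xi_1^k+\varepsilon Z_1^k),\qquad h(\varepsilon)=\lim_{k}\frac{h_k(\varepsilon)}k,\qquad \kappa(\varepsilon)=h(2\varepsilon)-h(\varepsilon).$$
We assume that $\gamma=\lim_{\varepsilon\to0}\ln\kappa(\varepsilon)/\ln\varepsilon$ exists. One always has $c\varepsilon^2\le\kappa(\varepsilon)\le\ln2$ for $\varepsilon\le1$ (see Section 6), so $\gamma\in[0,2]$.

For the upper bound only, the design must be *nondegenerate*. This means that **one** of the following holds for some $c_0>0$.

**(D1)** $X$ is a Markov chain whose kernel satisfies $P(x,dy)\ge c_0\,g(y)dy$.

**(D2)** The pairs $(X_0,X_l)$, $l\ge1$, have uniformly bounded densities, and
$$\mathbb E\Big(\sum_i t_iw(X_i)\Big)^2\ge c_0\sum_it_i^2\ \mathbb Ew(X_0)^2$$
for every finite real sequence $(t_i)$ and every centred $w\in\mathbb L^2$.

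Both cover independent designs. The first half of (D2) is a Castellana–Leadbetter condition. In contrast, (D1) allows joint laws with singular parts, as for a chain that repeats its last value with positive probability.

Fix an integer $N\ge1$, an upper bound for the smoothness. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. The assumptions allow us to choose integers $m=m_n=n^{o(1)}$ such that
$$m\ge\ln n,\qquad \beta_m\text{ is negligible}, \tag{2}$$
and, for $n^{-2N}\le\varepsilon\le1$,
$$\frac{\varepsilon^\gamma}m\le\kappa(\varepsilon)\le m\varepsilon^\gamma,\qquad\text{and, if }\gamma>0,\quad\sum_{l\ge0}\kappa(2^{-l}\varepsilon)\le m\varepsilon^\gamma. \tag{3}$$
If $\beta_l\le C\exp(-cl^\theta)$ and $\kappa(\varepsilon)\asymp\varepsilon^\gamma$, then $m$ can be a power of $\ln n$.

## 3. Wavelet bases and Besov balls

Let $(\psi_\lambda)$ be an orthonormal wavelet basis of $\mathbb L^2([0,1])$ of regularity greater than $N$, as in [5]. The level of $\psi_\lambda$ is $|\lambda|\ge\tau-1$, where level $\tau-1$ holds the scaling functions. A level $j\ge\tau$ contains $2^j$ functions, supported on intervals of length at most $C2^{-j}$. At every level,
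$$\int|\psi_\lambda|\le C2^{-|\lambda|/2},\qquad \Big\|\sum_{|\lambda|=j}|\psi_\lambda|\Big\|_\infty\le C2^{j/2}. \tag{4}$$
For $0<s<N$ and $H>0$, we work with the centred part of a ball of $B^s_{\infty,\infty}$:
$$\mathcal B^s(H)=\Big\{f=\sum_\lambda d_\lambda\psi_\lambda:\ |d_\lambda|\le H2^{-|\lambda|(s+1/2)},\ \int fg=0\Big\}.$$
To *centre* a function $w$ is to subtract $\int wg$ from it.

## 4. Estimators

The estimator repeatedly halves its uniform error, using a new stretch of observations at each step.

**A normalized score.** For $\varepsilon\in[n^{-N},1]$, set
$$k=\lceil m^5\varepsilon^{-\gamma}\rceil,\qquad \ell=\varepsilon m^{-7},\qquad\delta=\varepsilon m^{-11}. \tag{5}$$
Let $\Lambda$ be an independent vector of $k$ i.i.d. variables with density $e^{-|x|}/2$. Let $p^0$ be the density of $\xi_1^k+\varepsilon Z_1^k$, and $p$ that of $\xi_1^k+\varepsilon Z_1^k+\ell\Lambda$. With $0/0=0$, define
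$$\nu=-\frac{\nabla p}{|\nabla p|},\qquad M=\int\frac{\nabla p\,\nabla p^{\top}}{|\nabla p|},\qquad a=\operatorname{tr}M=\int|\nabla p|.$$

**Weights.** The function $\phi_\lambda=\psi_\lambda/g-\int\psi_\lambda$ is centred. From it we build weights $\Phi_{\lambda,i}$.

- Under (D1), let $r(x,\cdot)\le1/c_0$ be the density of $g(y)dy$ with respect to $P(x,dy)$, and set
$$\Phi_{\lambda,i}=\phi_\lambda(X_i)\,r(X_{i-1},X_i)\,r(X_i,X_{i+1}).$$
- Under (D2), set $\Phi_{\lambda,i}=(\mathcal A^{-1}\phi_\lambda)(X_i)$, where $\mathcal A$ acts on centred functions by
$$(\mathcal Aw)(x)=\frac1a\sum_{|i-j|\le m}M_{ij}\,\mathbb E\big(w(X_j)\mid X_i=x\big).$$
Its invertibility for large $n$ is proved in Section 6.3.

Given a current estimate $\bar f$ and a block of observations relabelled $0,\dots,k+1$, draw new variables $Z$ and $\Lambda$ and compute
$$T_\lambda=\frac1a\sum_{i=1}^k\Phi_{\lambda,i}\ \nu_i\Big(\big(Y_j-\bar f(X_j)+\varepsilon Z_j+\ell\Lambda_j\big)_{1\le j\le k}\Big). \tag{6}$$

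**The iteration.** The *median of means* of $b\ge m^2$ numbers is the median of the averages of $m^2$ disjoint groups of size $\lfloor b/m^2\rfloor$. Cut the sample into stretches of length $\lfloor n/m^2\rfloor$.

In the first stretch, keep single observations, each followed by $m$ unused ones. For $2^{|\lambda|}\le\sqrt n$, estimate $d_\lambda$ by the median of means of $Y_i\psi_\lambda(X_i)/g(X_i)$. Centre the resulting wavelet sum and call it $\bar f$.

Then, for $\varepsilon=1,\frac12,\frac14,\dots$ with $\varepsilon\ge n^{-N}$, use the next stretch as follows.

1. Fill it with as many blocks of length $k+2$ as possible, each followed by $m$ unused observations. Let $b$ be their number. If $b<2^\tau m^{26}$, do nothing at this step.
2. Let $j_1$ be the largest integer with $2^{j_1}\le b/m^{26}$. For $|\lambda|\le j_1$, let $\widehat T_\lambda$ be the median of means of (6) over the blocks.
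3. Let $f^*$ be the centred version of $\sum_{|\lambda|\le j_1}\big(\int\bar f\psi_\lambda+\widehat T_\lambda\big)\psi_\lambda$. Replace $\bar f$ by $f^*$ if $\|f^*-\bar f\|_\infty\le2\delta$.

The estimator $\widehat f$ is the final $\bar f$, clipped to $[-n,n]$. It uses the laws of $X$ and $\xi$, but neither $s$ nor $H$. Averaging over the auxiliary variables removes the randomization without increasing the risk.

## 5. Results

The bounds below hold for $n$ large enough.

### 5.1. Auxiliary results

The first proposition is the entropy inequality. It uses (2) but not (3).

**Proposition 1.** *Let $n^{-2N}\le\sigma\le1$ and $1\le k\le n^{3N}$. Set $V=\xi+\sigma Z$, and let $p_k$ be the density of $V_1^k$. Let $W$ be a stationary process independent of $V$, with mixing coefficient at most $\beta_m$ at lag $m$, with $\mathbb EW_1^2\le4$, and such that*
$$\mathbb E\int|p_k(v-W_1^k)-p_k(v)|\,dv\le\tfrac14. \tag{7}$$
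*Then, for every $L\ge1$,*
$$\mathsf h(V_1^L+W_1^L)-\mathsf h(V_1^L)\le m^3(L/k+1).$$
*The conclusion persists if the law of $W$ is a mixture of such laws.*

The next two propositions concern the objects of Section 4.

**Proposition 2.** *With the choices (5),*
$$\Gamma:=\int\|\nabla^2p^0\|\le\frac{Cm^6}{\varepsilon^2},\qquad a\ge\frac1{9\varepsilon}.$$

**Proposition 3.** *Suppose that the design is nondegenerate. Let $\bar f$ be deterministic and centred, with $\|f-\bar f\|_\infty\le\delta$. Then, for $2^{|\lambda|}\le n$,*
$$\Big|\mathbb ET_\lambda-\int(f-\bar f)\psi_\lambda\Big|\le\frac{C\delta}{m^2}\,2^{-|\lambda|/2},\qquad\mathbb ET_\lambda^2\le Cm\varepsilon^2.$$

The last one computes the exponent in several cases.

**Proposition 4.** *The exponent $\gamma$ exists in each of the following cases.*

1. *If $\xi_1^k$ has a density whose Fisher information matrix has trace $O(k)$, then $\gamma=2$.*
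2. *If $\xi$ is Gaussian ARMA and its moving average roots on the unit circle have maximal multiplicity $r\ge1$, then $\gamma=1/r$.*
3. *If $\xi_1$ has an atom, or if $\mathbb P(\xi_{q+1}=\Theta(\xi_1^q))>0$ for some $q$ and some $C^1$ function $\Theta$, then $\gamma=0$.*
4. *If $\xi_i=\eta_i-\eta_{i-1}$, with $\eta_i$ i.i.d. Gamma of shape $\alpha\in(0,2)$, then $\gamma=2\alpha/(\alpha+2)$.*

### 5.2. Main results

**Theorem 1.** *Consider (1) under the three general assumptions of Section 2. For $0<s<N$ and $H>0$, there is a constant $C$ with the following properties.*

*(i) Every estimator $\widetilde f$, even one that uses $s$, $H$ and the laws of $X$ and $\xi$, satisfies*
$$\sup_{f\in\mathcal B^s(H)}\mathbf R(\widetilde f,f)\ge m^{-C}\,n^{-2s/(\gamma s+1)}.$$

*(ii) If the design is nondegenerate, the estimator of Section 4 satisfies*
$$\sup_{f\in\mathcal B^s(H)}\mathbb E\|\widehat f-f\|_\infty^2\le m^{C}\,n^{-2s/(\gamma s+1)}.$$

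*Hence, for a nondegenerate design, the minimax MISE is $n^{-2s/(\gamma s+1)+o(1)}$.*

The mixing rate does not enter the exponent. Under exponential mixing with $\kappa(\varepsilon)\asymp\varepsilon^\gamma$, the bounds differ only by logarithms. Since (i) does not need nondegeneracy, no design satisfying our mixing assumption has a better exponent than an independent one.

Part (ii) uses a nondegenerate design and a known error law. Without either one, the whole gain over the classical exponent can be lost.

**Theorem 2.** *Fix $0<s<N$ and $H>0$.*

*(i) Let $\xi_i=\eta_i+\eta_{i-1}$ with $\eta_i$ i.i.d. standard Gaussian, so that $\gamma=1$. There is a design with $g=1$ and geometrically decreasing $\beta_l$ for which the minimax MISE is at least $cn^{-2s/(2s+1)}$.*

*(ii) Let the design be i.i.d. uniform, and let $\zeta>0$. For every sequence of estimators $(\widetilde f_n)$, there is a centred, square integrable error process with geometrically decreasing $\beta_l$ and with $\gamma=0$ such that, for infinitely many $n$,*
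$$\sup_{f\in\mathcal B^s(H)}\mathbf R(\widetilde f_n,f)\ge n^{-2s/(2s+1)-\zeta}.$$

We make no claim for data that are only strongly mixing, for errors whose exponent does not exist, or about the computational cost of $\widehat f$.

## 6. Proofs

The constants $c,C>0$ may change from line to line. They may depend on $s$, $H$, $N$, the basis and the two laws.

We first record some facts on entropy. Let $p_{k,\sigma}$ be the density of $\xi_1^k+\sigma Z_1^k$, and $\mathcal J_k(\sigma)=\int|\nabla p_{k,\sigma}|^2/p_{k,\sigma}$. The identities of de Bruijn and McKean (see [13, 16]) read
$$\frac d{dt}h_k(\sqrt t)=\frac12\mathcal J_k(\sqrt t),\qquad\frac d{dt}\mathcal J_k(\sqrt t)=-\int p_{k,\sqrt t}\,\|\nabla^2\ln p_{k,\sqrt t}\|^2. \tag{8}$$
For $\sigma<\sigma'$, the difference $h_k(\sigma')-h_k(\sigma)$ is the mutual information between $Z'$ and $\xi+\sigma Z+(\sigma'^2-\sigma^2)^{1/2}Z'$ on $k$ coordinates. It is superadditive in $k$, because the $Z_i'$ are independent. Fekete's lemma gives
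$$h_k(\sigma')-h_k(\sigma)\le k\big(h(\sigma')-h(\sigma)\big). \tag{9}$$
Since $\mathcal J_k$ decreases, (8) and (9) yield
$$\tfrac32\sigma^2\mathcal J_k(2\sigma)\le k\kappa(\sigma),\qquad\kappa(\sigma)\le\tfrac32\sigma^2\sup_k\frac{\mathcal J_k(\sigma)}k. \tag{10}$$
The standard bounds $k/(\mathbb E\xi_1^2+\sigma^2)\le\mathcal J_k(\sigma)\le k/\sigma^2$, inserted in (8), give $c\sigma^2\le\kappa(\sigma)\le\ln2$ for $\sigma\le1$.

We also use two elementary bounds. For a smooth density $u$ and a vector $w$,
$$\int|u(\cdot-w)-u|\le\int|w\cdot\nabla u|,\qquad\int|\nabla u(\cdot-w)-\nabla u|\le\int|\nabla^2u\,w|. \tag{11}$$
If $\Delta$ is centred, $\|\Delta\|_\infty\le\delta$ and $k\le n^{3N}$, the covariance matrix of $W=(\Delta(X_i))_{i\le k}$ has absolute row sums at most $\delta^2(2m+1+4k\beta_m)$. Hence
$$\mathbb E(t\cdot W)^2\le3m\delta^2|t|^2,\qquad t\in\mathbb R^k. \tag{12}$$

### 6.1. Proof of Proposition 1

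We construct a density $Q$ on $\mathbb R^L$, not depending on the law of $W$, such that
$$-\mathbb E\ln Q(V_1^L+W_1^L)\le\mathsf h(V_1^L)+m^3(L/k+1). \tag{13}$$
This suffices, including for mixtures, because entropy is at most cross-entropy. In this proof, $p$ denotes any marginal or conditional density of $V$, and $\chi(x)=1/(\pi(1+x^2))$.

*A random partition.* For an interval $I$, set $\imath(I)=\ln p(V_I)-\ln p(V_I+W_I)$, with $\imath(\emptyset)=0$. We cut the positive integers into consecutive pieces. A piece starting at $t$ consists of a *gap* $[t,t+m)$ followed by a *core*. The core is the longest interval starting at $t+m$, of length at most $k$, all of whose initial segments satisfy $\imath\le1$. It may be empty. It is *full* if its length is $k$.

For fixed $w$, the ratios $p(V_1^r-w_1^r)/p(V_1^r)$ form a nonnegative martingale of mean one. Their maximum exceeds $e$ with probability at most $1/e$. By (7), the laws of $(W,V)$ and $(W,V+W)$ on $k$ coordinates are within $1/8$ in total variation. So a core started at a fixed time is full with probability at least $1-1/e-1/8>1/2$.

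Whether a piece starts at $t$ is determined by $(V_i,W_i)_{i\le t}$. Whether its core is full depends on indices at least $t+m$. Let $K$ be the number of pieces starting in $[1,L]$. At most $L/k+1$ of them are full, so
$$\tfrac12\mathbb EK-2L\beta_m\le L/k+1,\qquad\text{whence}\qquad\mathbb EK\le3(L/k+1). \tag{14}$$
From now on the last piece is cut at $L$.

*The density $Q$.* Concatenate independent pieces, each made of $m$ i.i.d. variables of density $\chi$ followed by a copy of $V_1^r$, with $r$ uniform on $\{0,\dots,k\}$. Let $Q$ be the density of the first $L$ terms. It is a mixture over partitions. Keeping only the partition defined above, and using $\imath\le1$ on its cores, we get
$$-\ln Q(V_1^L+W_1^L)\le K\ln(k+1)-\sum_{i\in\text{gaps}}\ln\chi(V_i+W_i)+\sum_{\text{cores }I}\big(1-\ln p(V_I)\big).$$
Since $\ln(1+x^2)\le\ln(1+k)+x^2/k$, the right side is at most
$$CKm\ln n+\frac1k\sum_{i\le L}(V_i+W_i)^2-\sum_{\text{cores }I}\ln p(V_I). \tag{15}$$

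*Reassembling the cores.* For a deterministic $t$ and an interval $I$ starting at $t+m$, of length at most $k$, set
$$\rho_{t,I}=\Big(\ln\frac{p(V_I\mid V_1^{t-1})}{p(V_I)}-1\Big)_+.$$
On the event $\{\rho_{t,I}>0\}$, the joint density exceeds $e$ times the product density. This event therefore has probability at most $2\beta_m$.

Because of the Gaussian component of $V$, every conditional density of $r$ coordinates given others is at most $\sigma^{-r}$. Thus
$$\rho_{t,I}\le k\ln\frac1\sigma-\sum_{i\in I}\ln\chi(V_i)+\ln_+\frac{\prod_{i\in I}\chi(V_i)}{p(V_I)}.$$
The last term exceeds $x$ with probability at most $e^{-x}$, by Markov's inequality. Hence $\mathbb E\rho_{t,I}^2\le n^C$, and the Cauchy–Schwarz inequality shows that $\mathbb E\rho_{t,I}$ is negligible, uniformly in $t$ and $I$.

Apply the chain rule along the pieces, taking in each piece first the core and then the gap. We obtain
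$$\ln p(V_1^L)\le\sum_{\text{cores }I}\ln p(V_I)+K\Big(1+m\ln\frac1\sigma\Big)+\sum_{t,I}\rho_{t,I},$$
where the last sum runs over all the deterministic pairs, at most $Lk$ in number. Together with (14) and (15), this gives
$$-\mathbb E\ln Q(V_1^L+W_1^L)\le\mathsf h(V_1^L)+C(m\ln n)(L/k+1).$$
This implies (13). ∎

### 6.2. Proof of Proposition 2

By (3), (5) and (10), $\mathcal J_k(\varepsilon/2)\le Cm^6\varepsilon^{-2}$. By the second identity in (8), some $\sigma\in[\varepsilon/2,\varepsilon]$ satisfies
$$\int u\,\|\nabla^2\ln u\|^2\le Cm^6\varepsilon^{-4},\qquad u=p_{k,\sigma}.$$
Since $\nabla^2u/u=\nabla^2\ln u+\nabla\ln u\,\nabla\ln u^\top$, we get
$$\int\|\nabla^2u\|\le Cm^3\varepsilon^{-2}+\mathcal J_k(\sigma)\le Cm^6\varepsilon^{-2}.$$
Further convolution does not increase this integral. This proves the bound on $\Gamma$.

Suppose that $\int|\nabla p^0|\le1/(8\varepsilon)$. By (11), condition (7) then holds for $V=\xi+\varepsilon Z$ and $W=\sqrt3\,\varepsilon Z'$. Letting $L\to\infty$ in Proposition 1 gives $\kappa(\varepsilon)\le m^3/k\le\varepsilon^\gamma/m^2$, which contradicts (3). So $\int|\nabla p^0|>1/(8\varepsilon)$. Finally, by (11),
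$$\int|\nabla p-\nabla p^0|\le\ell\,\mathbb E\int|\nabla^2p^0\,\Lambda|\le\sqrt2\,\ell\,\Gamma\le\frac C{m\varepsilon}.$$
The bound on $a$ follows. ∎

### 6.3. Proof of Proposition 3

Write $\Delta=f-\bar f$, $W=(\Delta(X_i))_{1\le i\le k}$ and $\Phi_i=\Phi_{\lambda,i}$. Coordinate indices range over $\{1,\dots,k\}$.

*Step 1: the weights.* We claim that
$$\mathbb E\Phi_i=0,\qquad\mathbb E|\Phi_i|\le Cm2^{-|\lambda|/2},\qquad\mathbb E\Phi_i^2\le C,\qquad|\Phi_i|\le n, \tag{16}$$
and
$$\frac1a\sum_{|i-j|\le m}M_{ij}\,\mathbb E(\Phi_iW_j)=\int\Delta\psi_\lambda. \tag{17}$$
Norms of functions in this step refer to the measure $g(x)dx$. By (4), $\|\phi_\lambda\|_1\le C2^{-|\lambda|/2}$, $\|\phi_\lambda\|_2\le C$ and $\|\phi_\lambda\|_\infty\le C\sqrt n$. Also $\int\phi_\lambda\Delta g=\int\Delta\psi_\lambda$, since $\Delta$ is centred.

Under (D1), reweight the law of the chain by $r(X_{i-1},X_i)r(X_i,X_{i+1})$. Under the new law, $X_i$ has density $g$ and is independent of all the other design points. So $\mathbb E(\Phi_iW_j)=\mathbb 1_{\{i=j\}}\int\Delta\psi_\lambda$, and both claims follow.

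Under (D2), $\mathcal A$ is self-adjoint. Since $M$ is positive semidefinite, $\sum_i|M_{i,i+l}|\le a$ for each $l$, and (D2) gives
$$\frac1a\sum_{i,j}M_{ij}\,\mathbb E\big(w(X_i)w(X_j)\big)\ge c_0\|w\|_2^2$$
for centred $w$. When $|i-j|>m$, the density of $(X_i,X_j)$ differs from $g\otimes g$ by a bounded function whose $\mathbb L^1$ norm is at most $2\beta_m$. These terms contribute at most $Ck\sqrt{\beta_m}\|w\|_2^2$ in total. Hence $\mathcal A\ge c_0/2$.

Moreover $\mathcal A=\mathrm{Id}+\mathcal K$, where $\|\mathcal Kw\|_\infty\le Cm\|w\|_1$. The identities
$$\mathcal A^{-1}\phi_\lambda=\phi_\lambda-\mathcal A^{-1}\mathcal K\phi_\lambda=\phi_\lambda-\mathcal K\mathcal A^{-1}\phi_\lambda$$
give the $\mathbb L^1$ and uniform bounds in (16). Self-adjointness gives (17).

*Step 2: an envelope and a decoupling rule.* Let $B_{jl}$ be the convolution of $|\partial_j\partial_lp^0|$ with the density of $\ell\Lambda$. Then
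$$|\partial_j\partial_lp|\le B_{jl},\qquad\int\|B\|\le\Gamma. \tag{18}$$
The form of the Laplace density gives
$$p(v+z)\le e\,p(v),\qquad B_{jl}(v+z)\le e\,B_{jl}(v)\qquad\text{whenever }\sum_i|z_i|\le\ell. \tag{19}$$
Since $\ell=m^4\delta$, this applies to any change of $O(m)$ coordinates by $O(\delta)$ each.

For any $r\ge0$, the joint law of $(X_j)_{|j-i|\le r}$ and $(X_j)_{|j-i|\ge r+m}$ is within $3\beta_m$ of the product of their laws. To see this, separate the left, middle and right parts, then rejoin the outer two. Every function below is bounded by a fixed power of $n$, as is the number of terms. We may therefore treat two such groups as independent, at a negligible cost.

Let $W^{i,r}$ denote $W$ with the coordinates $|j-i|\le r$ set to zero.

*Step 3: the mean.* Set $F_i(w)=\int\nu_i(v)p(v-w)dv$. Then $\partial_jF_i(0)=M_{ij}$, and the independence of $X$ and $\xi$ gives
$$a\,\mathbb ET_\lambda=\sum_i\mathbb E\big(\Phi_iF_i(W)\big).$$
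Define
$$D_i(w)=\sum_{|j-i|\le2m,\ |l-i|\le2m}\int|\nu_i(v)|\,B_{jl}(v-w)\,dv.$$
For fixed offsets $x$ and $y$, the Cauchy–Schwarz inequality gives $\sum_i|\nu_i|B_{i+x,i+y}\le\|B\|$. So $\sum_iD_i(w)\le Cm^2\Gamma$ for every $w$. Taylor's formula, (18) and (19) yield
$$\Big|F_i(W)-F_i(W^{i,m})-\sum_{|j-i|\le m}W_j\,\partial_jF_i(W^{i,2m})\Big|\le C\delta^2D_i(W^{i,2m}).$$

Multiply by $\Phi_i$ and take expectations. We decouple $\Phi_i$ from $W^{i,m}$, and $\Phi_iW_j$ from $W^{i,2m}$. Set $c_l=\mathbb E(\Phi_0\Delta(X_l))$, so that $|c_l|\le\delta\,\mathbb E|\Phi_0|$. Up to a negligible term,
$$\mathbb E\big(\Phi_iF_i(W)\big)=\sum_{|j-i|\le m}c_{j-i}\,\mathbb E\,\partial_jF_i(W^{i,2m})+O\big(\delta^2\,\mathbb E|\Phi_0|\ \mathbb ED_i(W)\big).$$
By (18) and (19), replacing $W^{i,2m}$ by $W$ on the right costs another error of the same form.

For each offset $l$, (11) and $|\nu|\le1$ give
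$$\Big|\sum_i\big(\partial_{i+l}F_i(W)-M_{i,i+l}\big)\Big|\le\int|\nabla p(v-W)-\nabla p(v)|\,dv\le\int|\nabla^2p\,W|.$$
By (12), the expectation of the right side is at most $\sqrt{3m}\,\delta\,\Gamma$. Summing over $|l|\le m$ and using (17), we obtain, up to a negligible term,
$$\Big|\mathbb ET_\lambda-\int\Delta\psi_\lambda\Big|\le\frac{Cm^2\delta^2\Gamma}a\,\mathbb E|\Phi_0|\le\frac{Cm^9\delta^2}\varepsilon\,2^{-|\lambda|/2}.$$
The second inequality uses Proposition 2 and (16). Since $\delta/\varepsilon=m^{-11}$, the first assertion follows.

*Step 4: the second moment.* Set $G_{ij}(w)=\int\nu_i(v)\nu_j(v)p(v-w)dv$. Then
$$a^2\,\mathbb ET_\lambda^2=\sum_{i,j}\mathbb E\big(\Phi_i\Phi_jG_{ij}(W)\big).$$

For $|i-j|\le2m$, use $2|\Phi_i\Phi_jG_{ij}|\le\Phi_i^2G_{ii}+\Phi_j^2G_{jj}$. By (19), $G_{ii}(W)$ and $G_{ii}(W^{i,m})$ are within a factor $e$ of each other. Decoupling gives
$$\mathbb E\big(\Phi_i^2G_{ii}(W)\big)\le e^2\,\mathbb E\Phi_0^2\ \mathbb EG_{ii}(W)$$
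up to a negligible term. Since $\sum_iG_{ii}\le1$, these pairs contribute at most $Cm$.

For $|i-j|>2m$, let $W^{(ij)}$ be $W$ with both windows of radius $m$ set to zero. The weights are centred, so decoupling lets us replace $G_{ij}(W)$ by
$$G_{ij}(W)-G_{ij}(W^{i,m})-G_{ij}(W^{j,m})+G_{ij}(W^{(ij)}).$$
By (18) and (19), this double difference is at most $C\delta^2D_{ij}(W^{(ij)})$ in absolute value, where
$$D_{ij}(w)=\sum_{|i'-i|\le m,\ |j'-j|\le m}\int|\nu_i(v)\nu_j(v)|\,B_{i'j'}(v-w)\,dv.$$
As in Step 3, $\sum_{i,j}D_{ij}(w)\le Cm^2\Gamma$. Decouple $\Phi_i$, $\Phi_j$ and $W^{(ij)}$, then return from $W^{(ij)}$ to $W$ by (19). These pairs contribute at most $Cm^2\delta^2\Gamma\,\mathbb E\Phi_0^2\le C$.

Hence $\mathbb ET_\lambda^2\le Cm/a^2\le Cm\varepsilon^2$. ∎

### 6.4. Proof of Proposition 4

*Case 1.* Convolution decreases Fisher information, so (10) gives $\kappa(\varepsilon)\le C\varepsilon^2$. The reverse bound always holds.

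*Case 2.* Let $S$ be the spectral density of $\xi$, normalized so that $Z$ has spectral density $1$. Kolmogorov's formula for the entropy rate (see [6]) gives
$$\kappa(\varepsilon)=\frac1{4\pi}\int_{-\pi}^{\pi}\ln\frac{S+4\varepsilon^2}{S+\varepsilon^2}\asymp\varepsilon^{1/r},$$
since $S$ has finitely many zeros, of maximal order $2r$.

*Case 3.* An atom corresponds to $q=0$. Set $D(v)=v_{q+1}-\Theta(v_1^q)$. As $\sigma\to0$, the variable $D(\xi+\sigma Z)/\sigma$ has a finite limit on $\{D(\xi)=0\}$ and tends to $\pm\infty$ elsewhere. Its law thus converges vaguely to a nonzero finite measure, which cannot be invariant under translation by $1$.

Adding $\sigma$ to the last coordinate translates this variable by $1$. So the $\mathbb L^1$ distance between $p_{q+1,\sigma}$ and that translate stays bounded below. By (11), $\sigma^2\mathcal J_{q+1}(\sigma)\ge c$. Then (10) gives $\kappa\ge c$ near $0$.

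*Case 4.* Take $k=\lfloor c_1\varepsilon^{-2\alpha/(\alpha+2)}\rfloor$ with $c_1$ small. Translating $\xi_1^k$ by $w$ amounts to translating each $\eta_i$ by $w_1+\dots+w_i$. The squared Hellinger distance between the laws of $\eta_1$ and $\eta_1+x$ is at most $C|x|^\alpha$ [9, Chapter VI]. For $\sigma=\varepsilon$ and $W=\sqrt3\,\varepsilon Z'$, the left side of (7) is therefore at most
$$C\big(k(\varepsilon\sqrt k)^\alpha\big)^{1/2}\le\tfrac14.$$
Proposition 1, with $n=\lceil1/\varepsilon\rceil$ and $m=\lceil\ln n\rceil$, gives $\kappa(\varepsilon)\le C\ln^3(1/\varepsilon)/k$.

Conversely, let $V=\xi+\varepsilon Z$, $R_j=V_1+\dots+V_j$ and
$$D=\min_{2k<j\le3k}R_j-\min_{1\le j\le k}R_j.$$
Since $R_j=\eta_j-\eta_0+\varepsilon(Z_1+\dots+Z_j)$, we have $\mathbb ED^2\le C(k^{-2/\alpha}+\varepsilon^2k)\le C\varepsilon^2k$. For $k<i\le2k$, we have $\partial D/\partial V_i=1$. Integration by parts and the Cauchy–Schwarz inequality show that each such coordinate contributes at least $1/\mathbb ED^2$ to $\mathcal J_{3k}(\varepsilon)$. So $\mathcal J_{3k}(\varepsilon)\ge c\varepsilon^{-2}$, and (10) gives $\kappa(\varepsilon/2)\ge c/k$. ∎

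### 6.5. Proof of Theorem 1

*Lower bound.* Group the wavelets of a level $j$ into $2^{j-1}$ adjacent pairs. In the span of each pair, choose a function $e_i$ with $\int e_i^2=1$ and $\int e_ig=0$. For $\omega\in\{-1,1\}^{2^{j-1}}$, set
$$f_\omega=c\,2^{-j(s+1/2)}\sum_i\omega_ie_i. \tag{20}$$
For small $c$, we have $f_\omega\in\mathcal B^s(H)$ and $\|f_\omega\|_\infty\le\delta:=2^{-js}$.

Draw $\omega$ uniformly, and estimate $\omega_i$ by the sign of $\int\widetilde fe_i$. Let $\pi_n$ be the expected proportion of wrong signs. Orthonormality gives
$$\sup_{f\in\mathcal B^s(H)}\mathbf R(\widetilde f,f)\ge c\,2^{-2js}\,\pi_n. \tag{21}$$

If $\gamma=0$, take $2^j\asymp n$ with a large constant. By a union bound, the support of $e_i$ contains no design point with probability at least $1/2$. In that case the data do not depend on $\omega_i$. So $\pi_n\ge1/4$, and (21) proves the claim.

If $\gamma>0$, let $j$ be the smallest integer with $2^{j(1+\gamma s)}\ge m^7n$. Set
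$$W_i=f_\omega(X_i),\qquad V=\xi+\delta Z,\qquad k=\lfloor\delta^{-\gamma}/m^3\rfloor.$$
Here $k\to\infty$. For each fixed $\omega$, (11), (12), (10) and (3) bound the left side of (7) by
$$\sqrt{3m}\,\delta\,\mathcal J_k(\delta)^{1/2}\le Cm\sqrt{k\delta^\gamma}\le\tfrac14.$$
So Proposition 1 applies to the mixture over $\omega$.

Let $I$ denote mutual information, and restrict all processes to $\{1,\dots,n\}$. For $0<\sigma<\delta$,
$$\begin{aligned}
I(W;Y+\sigma Z)&=\mathsf h(\xi+\sigma Z+W)-h_n(\sigma)\\
&\le\big(\mathsf h(V+W)-\mathsf h(V)\big)+\big(h_n(\delta)-h_n(\sigma)\big)\\
&\le m^3(n/k+1)+nm\delta^\gamma\ \le\ C2^j/m.
\end{aligned}$$
The last line uses Proposition 1, (9) and (3). Mutual information is lower semicontinuous under weak convergence, so the bound also holds at $\sigma=0$. As $\omega$ is independent of $X$,
$$I(\omega;X,Y)\le I(\omega,X;Y)=I(W;Y)\le C2^j/m.$$
The $\omega_i$ are independent, so the average of $I(\omega_i;X,Y)$ over $i$ is at most $C/m$. Fano's inequality gives $\pi_n\ge1/2-o(1)$, and (21) proves (i).

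*Upper bound.* The estimator uses $O(\ln n)$ stretches, and at least $m^2$ are available. Its blocks have deterministic positions and are separated by at least $m$ observations. We may replace them by independent blocks, at a cost of at most $2n\beta_m$ in total variation.

For $b\ge m^2$ i.i.d. variables of variance at most $v$, the median of means is within $Cm\sqrt{v/b}$ of the mean, except with probability $e^{-m^2/8}$. This follows from the inequalities of Chebyshev and Hoeffding. The failure probability is negligible, even after a union bound over all coefficients and steps. Since $|\widehat f|\le n$, these exceptional events contribute a negligible amount to the risk, and we argue outside them.

In the first stretch, $Y_i\psi_\lambda(X_i)/g(X_i)$ has mean $d_\lambda$ and bounded variance. By (4), the initial estimate satisfies
$$\|\bar f-f\|_\infty\le m^Cn^{-1/4}+Cn^{-s/2}\le m^{-11},$$
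which is the first value of $\delta$ in (5).

Define $\delta_*$ by $n\delta_*^\gamma/m^{35}=(m/\delta_*)^{1/s}$, that is,
$$\delta_*=\big(m^{35+1/s}/n\big)^{s/(\gamma s+1)}.$$
Consider a step with $\delta\ge\delta_*$ that begins with $\|\bar f-f\|_\infty\le\delta$. By (5), $b\ge n\delta^\gamma/m^8$. So the step is carried out, and
$$2^{j_1}\ge n\delta^\gamma/m^{35}\ge(m/\delta)^{1/s}.$$
Apply Proposition 3 conditionally on the previous steps. Centring at most doubles a uniform error. By (4),
$$\|f^*-f\|_\infty\le C\Big(2^{-j_1s}+\frac{j_1\delta}{m^2}+2^{j_1/2}\,\frac{m^{3/2}\varepsilon}{\sqrt b}\Big)\le\frac{C\delta}{\sqrt m}\le\frac\delta2.$$
Here we used $j_1\le Cm$, $\varepsilon=m^{11}\delta$ and $2^{j_1}\le b/m^{26}$. The candidate $f^*$ is therefore accepted, and the induction continues with $\delta/2$.

Since $s<N$, the iteration reaches a first step with $\delta<\delta_*$. At that point the error is at most $\delta_*$. By the acceptance rule, this step and all later ones move $\bar f$ by at most $4\delta_*$ in total. Hence $\|\widehat f-f\|_\infty\le5\delta_*$, which proves (ii). ∎

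### 6.6. Proof of Theorem 2

Both examples are stationary versions of a concatenation of i.i.d. blocks with two possible lengths, one of which is $1$. The block type and the position within the block form a finite, irreducible, aperiodic Markov chain. Given this chain, distinct blocks are independent. Hence $\beta_l$ decreases geometrically.

*Part (i).* With probability $1/3$, let a design block be $(U,U)$ with $U$ uniform on $[0,1/2]$. Otherwise let it be one point uniform on $[1/2,1]$. The stationary marginal is uniform on $[0,1]$.

Take $f$ supported in $[0,1/2]$. Set $u_i=f(X_i)$ if $i$ starts a pair, and $u_i=0$ otherwise. Then $f(X_i)=u_i+u_{i-1}$, so
$$Y_i=(u_i+\eta_i)+(u_{i-1}+\eta_{i-1}).$$
The data are thus a function of the design, its block structure and $(u_i+\eta_i)_{0\le i\le n}$. This is a regression experiment with at most $n+1$ independent uniform design points in $[0,1/2]$ and independent Gaussian errors. Assouad's lemma [15], applied to (20) with the $e_i$ supported in $[0,1/2]$ and $2^j\asymp n^{1/(2s+1)}$, gives the lower bound $cn^{-2s/(2s+1)}$.

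*Part (ii).* Fix an integer $q>12/\zeta$. Let $G_1,G_2,\dots$ be i.i.d. centred stationary Gaussian fields on $\mathbb R^q$, of variance one, with a smooth covariance vanishing outside the unit ball. Set
$$\Theta(u)=\sum_{r\ge1}4^{-r}G_r(2^ru).$$
On a fixed ball, the $r$-th term has expected $C^1$ norm $O(2^{-r}\sqrt r)$. So $\Theta$ is almost surely $C^1$. By Fubini's theorem, it is also almost surely square integrable for the standard Gaussian measure.

Given $\Theta$, let an error block be, with equal probabilities, either one standard Gaussian variable or $(U,\pm\Theta(U))$. Here $U$ is standard Gaussian in $\mathbb R^q$ and the sign is fair. For almost every $\Theta$, the resulting process is centred and square integrable, and it has $\gamma=0$ by Proposition 4.

Now average over $\Theta$. Choose $l$ with $2^{lq}\asymp n^3$, and let $\Theta_l$ be the sum of the first $l$ terms of $\Theta$. Except with probability $O(n^22^{-lq})=o(1)$, the vectors $U$ of the blocks meeting $[1,n]$ are at mutual distances greater than $2^{-l}$. The values of $\Theta-\Theta_l$ at these points are then i.i.d. Gaussian with variance $\varsigma^2=16^{-l}/15$. At a cost of $o(1)$ in total variation, we may thus replace $\Theta(U)$ by $\Theta_l(U)+\varsigma Z$, with a new $Z$ in each block.

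In this modified model, reveal $\Theta_l$, the block structure and the signs. Consider a long block and its translate by $w=(w',w'')\in\mathbb R^q\times\mathbb R$. Averaged over $\Theta_l$, their Kullback–Leibler divergence is at most
$$\frac{|w'|^2}2+\frac{w''^2+\mathbb E\big(\Theta_l(U)-\Theta_l(U-w')\big)^2}{\varsigma^2}\le C\,16^l|w|^2.$$
Short blocks satisfy the same bound, and blocks cut by the ends of the sample can be completed. So the divergence between the laws of the data under $f$ and $f'$ is at most $Cn16^l\int(f-f')^2$.

Use (20) with $2^{j(2s+1)}\asymp n16^l\asymp n^{1+12/q}$ and a large constant. By Pinsker's inequality, changing one sign changes the law of the data by at most $1/4$ in total variation in the modified model. It changes it by at most $1/4+o(1)$ in the original averaged model.

Let $\pi_n(\Theta)\in[0,1]$ be the expected proportion of wrong signs of $\widetilde f_n$ given $\Theta$. We have shown that $\mathbb E\pi_n(\Theta)\ge1/4$ for large $n$. By the reverse Fatou lemma, $\limsup_n\pi_n(\Theta)\ge1/4$ with positive probability. Fix such a $\Theta$ that also has the almost sure properties above. By (21), the maximal risk is at least $c\,n^{-(1+12/q)\,2s/(2s+1)}$ for infinitely many $n$. Since $12/q<\zeta$, this proves (ii). ∎

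## References

[1] Y. Baraud, F. Comte and G. Viennet, *Adaptive estimation in autoregression or β-mixing regression via model selection*, Ann. Statist., 29 (2001), 839–875.

[2] E. Caron Parte, J. Dedecker and B. Michel, *Choosing the penalty in nonparametric regression: short and long-range dependence*, arXiv:2609.29231 (2026).

[3] L. H. Y. Chen and Q.-M. Shao, *Normal approximation under local dependence*, Ann. Probab., 32 (2004), 1985–2028.

[4] C. Chesneau, *Adaptive wavelet regression in random design and general errors with weakly dependent data*, Acta Univ. Apulensis, 29 (2012), 65–84.

[5] A. Cohen, I. Daubechies and P. Vial, *Wavelets on the interval and fast wavelet transforms*, Appl. Comput. Harmon. Anal., 1 (1993), 54–81.

[6] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[7] D. L. Donoho, *Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition*, Appl. Comput. Harmon. Anal., 2 (1995), 101–126.

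[8] S. Gupta, J. C. H. Lee, E. Price and P. Valiant, *Finite-sample maximum likelihood estimation of location*, Advances in Neural Information Processing Systems, 35 (2022).

[9] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.

[10] M. Jirak, A. Meister and M. Reiß, *Adaptive function estimation in nonparametric regression with one-sided errors*, Ann. Statist., 42 (2014), 1970–2002.

[11] R. Kulik and M. Raimondo, *Wavelet regression in random design with heteroscedastic dependent errors*, Ann. Statist., 37 (2009), 3396–3430.

[12] G. Lugosi and S. Mendelson, *Mean estimation and regression under heavy-tailed distributions: a survey*, Found. Comput. Math., 19 (2019), 1145–1190.

[13] H. P. McKean, *Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas*, Arch. Rational Mech. Anal., 21 (1966), 343–367.

[14] M. S. Pinsker, V. V. Prelov and S. Verdú, *Sensitivity of channel capacity*, IEEE Trans. Inform. Theory, 41 (1995), 1877–1888.

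[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[16] C. Villani, *A short proof of the "concavity of entropy power"*, IEEE Trans. Inform. Theory, 46 (2000), 1695–1696.

[17] Z. Xiao, O. Linton, R. J. Carroll and E. Mammen, *More efficient local polynomial estimation in nonparametric regression with autocorrelated errors*, J. Amer. Statist. Assoc., 98 (2003), 980–992.

[18] Y. Yang, *Nonparametric regression with dependent errors*, Bernoulli, 7 (2001), 633–655.

[19] Y. Yang and A. Barron, *Information-theoretic determination of minimax rates of convergence*, Ann. Statist., 27 (1999), 1564–1599.
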